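\documentclass[conference,a4paper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of the Capacity of the Finite Field Adder Multi-Way Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Ong, Johnson, and Kellett on the capacity of the finite field adder multi-way relay channel with independent messages and full data exchange. It covers any number of users, any finite field, unequal rates, arbitrary independent memoryless noises, and encoders that use feedback. The users encode with random generator matrices that sum to zero, and the relay removes the noise from what it hears and repeats it. Every receiver, including the relay, then sees an ordinary point-to-point random linear code, so one union bound proves achievability. No time division of the uplink, downlink codebook, or source-channel coding theorem is needed. The converse is a counting argument.
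\end{abstract}

\section{Introduction}

In the multi-way relay channel (MWRC)~\cite{gunduz}, each of $L\ge2$ users wants the messages of all the others, and can hear only a relay. This paper is about the \emph{finite field adder} MWRC, in which each received symbol is a sum, in a finite field, of transmitted symbols and noise.

The capacity of this channel was first found in the binary case, for two users~\cite{knopp,nam} and then for $L$ users with a common rate~\cite{ojk-binary}. These works use \emph{functional-decode-forward} (FDF), in which the relay decodes only a function of the messages. Ong, Johnson, and Kellett~\cite{ojk,ojk-journal} settled the case of arbitrary fields and rates. They split the messages, schedule the pieces in uplink sub-blocks, and apply Tuncel's joint source-channel coding theorem~\cite{tuncel} to the downlink. Their later work on shared messages~\cite{ojk-pairwise} specializes to the simplest earlier proof that we know. It analyzes the downlink directly, but retains the sub-blocks and a separate downlink codebook.

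Here we prove the theorem of~\cite{ojk} with a single construction. User $j$ sends $\bs{s}_j\G_j$, where $\bs{s}_j$ is its zero-padded message and the generator matrices are random subject only to
\begin{equation}\label{eq:zero-sum}
\G_1+\G_2+\dotsb+\G_L=0 .
\end{equation}
The relation lets the relay eliminate one matrix, and each user can eliminate one by subtracting its own codeword. In both cases the remaining $L-1$ matrices are independent and uniform. All $L+1$ nodes therefore face the same textbook decoding problem. The only outside result that we use is the weak law of large numbers.

Several of the ingredients are known. Decoding a sum by means of linear codes comes from K\"orner and Marton~\cite{korner} and Nazer and Gastpar~\cite{nazer}, and relaying a denoised signal appears in~\cite{popovski}. Adding separately encoded messages, so that a receiver can cancel those it knows, is the nested coding of Xiao \emph{et al.}~\cite{xiao}. The function that our relay decodes is, up to sign, the one in~\cite{ojk-pairwise}. The independence property of \eqref{eq:zero-sum} is the one behind additive secret sharing, and the constraint is similar in spirit to signal space alignment in multi-antenna MWRCs~\cite{yuan}. What we contribute is the use of \eqref{eq:zero-sum} to make one set of matrices serve the uplink and all the downlinks. We have not seen this done for this channel.

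Sec.~\ref{model} gives the model and Sec.~\ref{ub} the converse. Sec.~\ref{linear} proves the point-to-point coding theorem for linear codes, and Sec.~\ref{fdf} deduces the capacity from it. Sec.~\ref{compare} compares the proof with the earlier ones.

\section{Channel Model}\label{model}

We use the model of~\cite{ojk}. Let $\F$ be a field with $q$ elements. Node $0$ is the relay and nodes $1,\dotsc,L$ are the users. At each channel use, node $m$ sends $X_m\in\F$ and receives $Y_m\in\F$, where
\begin{align*}
Y_0&=X_1+\dotsb+X_L+N_0 &&\text{(uplink)},\\
Y_i&=X_0+N_i,\quad 1\le i\le L &&\text{(downlink)},
\end{align*}
with addition in $\F$. The noise $N_m$ has an arbitrary fixed distribution $p_m$. Noise symbols are independent across nodes and channel uses, and are independent of the messages. Bold symbols are row vectors, and logarithms are to base $2$.

In a code of length $n$ with rational rates $(R_1,\dotsc,R_L)$, the messages $W_1,\dotsc,W_L$ are independent, and $W_i$ consists of $nR_i$ uniform bits. At time $t$, user $i$ sends a function of $W_i$ and $Y_i[1],\dotsc,Y_i[t-1]$, and the relay sends a function of $Y_0[1],\dotsc,Y_0[t-1]$. At the end, user $i$ estimates $W_{-i}=(W_j)_{j\ne i}$ from $W_i$ and $\bs{Y}_i$. A rate tuple is \emph{achievable} if it has a sequence of codes, with $n\to\infty$, for which the probability that some user errs tends to zero.\footnote{Requiring $n\to\infty$ loses nothing. There are finitely many codes of each length, so vanishing error at bounded length gives a zero-error code, which can be repeated.} The \emph{capacity} is the closure of the set of achievable tuples. We write
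\begin{equation*}
R_i^c=\sum_{j\ne i}R_j,\qquad C_m=\log q-H(N_m).
\end{equation*}

For $\delta>0$, let $\mathcal{A}_m$ be the set of \emph{typical} noise sequences at node $m$, that is, of all $\bs{z}\in\F^n$ whose probability satisfies
\begin{equation}\label{eq:typical}
2^{-n(H(N_m)+\delta)}\le p_m(\bs{z})\le 2^{-n(H(N_m)-\delta)} .
\end{equation}
The first inequality gives $|\mathcal{A}_m|\le 2^{n(H(N_m)+\delta)}$. The weak law of large numbers, applied to $-\log p_m(N_m[t])$, gives $\Pr\{\bs{N}_m\notin\mathcal{A}_m\}\to0$ as $n\to\infty$~\cite[Ch.~3]{cover}.

\section{A Capacity Upper Bound}\label{ub}

\begin{theorem}\label{thm:ub}
Every achievable rate tuple satisfies
\begin{equation}\label{eq:region}
R_i^c\le\min\{C_0,C_i\}\quad\text{for all }1\le i\le L .
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ub}]
Fix a code, a user $i$, and a node $m\in\{0,i\}$. Condition on $W_i$ and on all noise sequences other than $\bs{N}_m$. Every signal is now a function of the value $(w,\bs{z})$ of $(W_{-i},\bs{N}_m)$, which has probability $2^{-nR_i^c}p_m(\bs{z})$. Call this pair \emph{good} if it makes user $i$ decode correctly.

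A good pair can be recovered from the sequence $\bs{Y}_m$ that it produces. First, $\bs{Y}_m$ determines $\bs{Y}_i$: this is trivial for $m=i$, and for $m=0$ it holds because $\bs{Y}_0$ determines $\bs{X}_0$ and $\bs{N}_i$ is fixed. So $\bs{Y}_m$ determines the estimate of user $i$, which is $w$. All messages are now known, and we find $\bs{z}$ one symbol at a time. The messages and the noise before time $t$ determine all inputs at time $t$, and these inputs together with $Y_m[t]$ determine $z[t]$.

Hence there are at most $q^n$ good pairs. By \eqref{eq:typical}, each one with $\bs{z}\in\mathcal{A}_m$ has probability at most $2^{-n(R_i^c+H(N_m)-\delta)}$. Averaging over the conditioning, user $i$ decodes correctly with probability at most
\begin{equation}\label{eq:converse}
\Pr\{\bs{N}_m\notin\mathcal{A}_m\}+2^{-n(R_i^c-C_m-\delta)} .
\end{equation}
If $R_i^c>C_m$, this tends to zero for $0<\delta<R_i^c-C_m$.
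\end{IEEEproof}

\begin{remark}
The proof shows that the error probability tends to one outside \eqref{eq:region}. Strong converses of this kind are known in much greater generality~\cite{fong,kosut}. Recovering additive noise in the presence of feedback is also a standard device; see~\cite{alajaji}.
\end{remark}

\section{Random Linear Codes for the Point-to-Point Channel}\label{linear}

A \emph{random linear code} of dimension $k$ maps $\bs{u}\in\F^k$ to $\bs{u}\G\in\F^n$. Here the entries of the $k\times n$ matrix $\G$ are independent and uniform on $\F$, independent of the noise, and known to the decoder. The following result goes back to Elias~\cite{elias}. We include the usual proof.

\begin{theorem}\label{thm:linear}
Fix a node $m$. Suppose that $k=k(n)$ is identically zero, or that $\lim_{n\to\infty}(k\log q)/n<C_m$. Then there is a decoder that recovers $\bs{u}$ from $\bs{Y}=\bs{u}\G+\bs{N}_m$ with an error probability, averaged over $\G$, that tends to zero uniformly in $\bs{u}$.
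\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
If $k=0$ there is only one message. Otherwise, the decoder outputs the unique $\bs{v}$ with $\bs{Y}-\bs{v}\G\in\mathcal{A}_m$, and outputs $\bs{0}$ if there is no unique one. For $\bs{v}\ne\bs{u}$, the vector $\bs{Y}-\bs{v}\G=(\bs{u}-\bs{v})\G+\bs{N}_m$ is uniform on $\F^n$, since some row of $\G$ enters it with a nonzero coefficient and is independent of the other terms. The error probability is therefore at most
\begin{equation*}
\Pr\{\bs{N}_m\notin\mathcal{A}_m\}+q^k|\mathcal{A}_m|q^{-n}.
\end{equation*}
The last term is at most $2^{k\log q-n(C_m-\delta)}$, so both terms tend to zero for small enough $\delta$.
\end{IEEEproof}

\section{Functional-Decode-Forward with Zero-Sum Generator Matrices}\label{fdf}

Fix rational rates such that, for every user $i$,
\begin{equation}\label{eq:strict}
R_i^c<\min\{C_0,C_i\}\quad\text{or}\quad R_i^c=0 .
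\end{equation}
Number the users so that $R_1$ is the smallest rate, and let $n$ range over the lengths for which every $nR_j$ is an integer.

Put $k_j=\lceil nR_j/\log q\rceil$ and $k=\max_jk_j$. Let $\mathcal{V}_j$ be the subspace of vectors in $\F^k$ that vanish after the first $k_j$ positions. Then $\mathcal{V}_1\subseteq\mathcal{V}_j$ for all $j$. User $j$ represents $W_j$ injectively by a vector $\bs{s}_j\in\mathcal{V}_j$.

Draw a tuple $(\G_1,\dotsc,\G_L)$ of $k\times n$ matrices uniformly from the solutions of \eqref{eq:zero-sum}, independently of the messages and the noise, and reveal it to all nodes. For each user $i$, define \emph{code $i$} to be the map
\begin{equation*}
(\bs{u}_j)_{j\ne i}\longmapsto\sum_{j\ne i}\bs{u}_j\G_j,\qquad \bs{u}_j\in\mathcal{V}_j .
\end{equation*}

\begin{lemma}\label{lem:codes}
Code $i$ is a random linear code of dimension $\sum_{j\ne i}k_j$. Theorem~\ref{thm:linear} applies to it both for $m=0$ and for $m=i$.
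\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:codes}]
Deleting $\G_i$ is a bijection from the solutions of \eqref{eq:zero-sum} onto all $(L-1)$-tuples of $k\times n$ matrices. So the $\G_j$ with $j\ne i$ are independent and uniform. The generator matrix of code $i$ consists of the first $k_j$ rows of each of them. Its rate $\frac1n\sum_{j\ne i}k_j\log q$ tends to $R_i^c$, and its dimension is zero if $R_i^c=0$. Now use \eqref{eq:strict}.
\end{IEEEproof}

\subsection{Uplink}

All users transmit at once, with user $j$ sending $\bs{s}_j\G_j$. The relay receives $\bs{X}+\bs{N}_0$, where, by \eqref{eq:zero-sum},
\begin{equation}\label{eq:uplink}
\bs{X}=\sum_{j=1}^L\bs{s}_j\G_j=\sum_{j\ne1}(\bs{s}_j-\bs{s}_1)\G_j .
\end{equation}
Since $\bs{s}_j-\bs{s}_1\in\mathcal{V}_j$, this is a codeword of code $1$. The relay decodes that code, and transmits the decoded codeword in the next $n$ channel uses.

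\subsection{Downlink}

If the relay transmits $\bs{X}$, then user $i$ subtracts its own codeword from what it receives and is left with
\begin{equation}\label{eq:downlink}
\bs{X}+\bs{N}_i-\bs{s}_i\G_i=\sum_{j\ne i}\bs{s}_j\G_j+\bs{N}_i .
\end{equation}
This is a codeword of code $i$ plus noise. Decoding it gives $(\bs{s}_j)_{j\ne i}$, and hence $W_{-i}$.

\subsection{The Capacity}

Let $E_0$ be the event that the decoder of code $1$ fails on $\bs{X}+\bs{N}_0$, and let $E_i$ be the event that the decoder of code $i$ fails on \eqref{eq:downlink}. These events are defined using the true $\bs{X}$, whatever the relay actually sends. If none of them occurs, then every user decodes correctly. The messages are independent of the matrices and the noise, so Lemma~\ref{lem:codes} and Theorem~\ref{thm:linear} give
\begin{equation*}
\epsilon_n=\Pr(E_0)+\Pr(E_1)+\dotsb+\Pr(E_L)\longrightarrow0 .
\end{equation*}
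This sum is an average over the matrices. For each $n$, we can therefore fix matrices for which the error probability is at most $\epsilon_n$.

The relay's delay is absorbed in the usual way. Send $T$ message tuples in $T+1$ blocks of length $n$, with tuple $b$ on the uplink in block $b$ and on the downlink in block $b+1$. The error probability is at most $T\epsilon_n$, so $\frac{T}{T+1}(R_1,\dotsc,R_L)$ is achievable for each fixed $T$. Letting $T\to\infty$ shows that every rational tuple satisfying \eqref{eq:strict} lies in the capacity.

Finally, take any nonnegative real tuple satisfying \eqref{eq:region}. Lower each positive rate by an arbitrarily small positive amount to a nonnegative rational, and keep the zero rates. Each sum $R_i^c$ either decreases strictly or is zero, so \eqref{eq:strict} holds. The capacity is closed, so it contains the original tuple. Together with Theorem~\ref{thm:ub}, this proves the main theorem of~\cite{ojk}.

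\begin{theorem}\label{thm:capacity}
For every $L\ge2$, every finite field $\F$, and all noise distributions, the capacity of the finite field adder MWRC of Sec.~\ref{model} is the set of nonnegative tuples $(R_1,\dotsc,R_L)$ such that
\begin{align*}
\sum_{j=1}^LR_j-\min_{1\le j\le L}R_j&\le\log|\F|-H(N_0),\\
\sum_{j\ne i}R_j&\le\log|\F|-H(N_i),\quad 1\le i\le L .
\end{align*}
\end{theorem}

\begin{remark}
The alternative $R_i^c=0$ in \eqref{eq:strict} covers uniformly distributed noise, for which some $C_m$ is zero and the strict inequalities have no solution. Also, the converse allows feedback and the code does not use it, so feedback does not enlarge the capacity, as observed in~\cite{ojk}.
\end{remark}

\subsection{A Note on the Common Rate}

If all rates are equal, then every $\mathcal{V}_j$ is $\F^k$, and $\bs{X}=\sum_{j\ne i}(\bs{s}_j-\bs{s}_i)\G_j$ is a codeword of code $i$ for every $i$. User $i$ can then decode the differences directly from $\bs{Y}_i$ and add $\bs{s}_i$ afterwards. This recovers the observation in~\cite{ojk} that, at a common rate, a user does not need its own message for channel decoding.

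\section{Comparison of Proofs}\label{compare}

\subsection{FDF with rate splitting}

In~\cite{ojk,ojk-journal}, each message is split into a part of the smallest rate and a remainder. The uplink is divided into between $L-1$ and $2L-2$ sub-blocks, with lengths matched to the rates. Their dithered linear codes are analyzed through pairwise independence and joint typicality. The relay re-encodes what it has decoded, Tuncel's theorem is applied after bounding conditional entropies, and each user then solves a chain of pairwise sums. The converse invokes the general cut-set theorem.

\subsection{FDF with a downlink codebook}

When no messages are shared, the scheme of~\cite{ojk-pairwise} has $L-1$ sub-blocks, in which the relay decodes the sums $\bs{s}_j+\bs{s}_1$ one at a time. The relay maps these sums into a new random codebook. Each user decodes by joint typicality among the codewords consistent with its own message, and then solves for the other messages. This takes two code ensembles and two error analyses. That paper also treats arbitrary memoryless downlinks and shared messages, which we do not.

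\subsection{Discussion}

Our proof has one ensemble and one error analysis, and the network enters the achievability argument only through the identities \eqref{eq:uplink} and \eqref{eq:downlink}. Zero padding takes the place of rate splitting and scheduling. The users still exploit their own messages on the downlink, but only through a subtraction.

The relation \eqref{eq:zero-sum} lies between two choices that fail in general. With independent matrices, the relay would face a code of rate $R_1+\dotsb+R_L$, and would be decoding all the messages. With identical matrices, a user would learn only the sum of the other messages, which is not enough for $L\ge3$. A single relation involving all $L$ matrices reduces the relay's rate by the smallest user rate, which is exactly the reduction in Theorem~\ref{thm:capacity}. It costs the users nothing, because each of them decodes with only $L-1$ of the matrices. For $L=2$ the relation is $\G_1=-\G_2$, and we recover the familiar two-way scheme in which both users share one linear code.

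\end{document}
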